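\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Shat}{\widehat{S}}
\newcommand{\That}{\widehat{T}}
\newcommand{\hhat}{\widehat{h}}
\newcommand{\one}{\mathbf{1}}

\title{The Effective Sample Size of\\ Unsupervised Domain Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unsupervised multi-source adaptation weights the source domains by their discrepancy to an unlabelled target. The hope is that $k$ sources with $m$ examples each will be worth about $km$ examples when many of them are relevant. We show that no algorithm can guarantee this, for any hypothesis class. Suppose that half of the sources are close to the target, that every source shares a good classifier with the target, and that the target marginal is known. The effective sample size is then at most of order $m\min\{k,m,\log(km)\}$. This order is attained for one class, while for another it is only $m$. We also identify the data that restore the pooled rate. For VC dimension $d$ and error $O(\epsilon)$, it suffices to have about $d/\epsilon$ labels among all relevant sources together, about $d/\epsilon$ unlabelled examples from \emph{each source}, and only $O(\log(k)/\epsilon)$ unlabelled examples from the \emph{target}. We give a lower bound for each of the three resources.
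\end{abstract}

\section{Introduction}

Labelled data often come in many small collections, such as one per clinic, sensor or user. No single collection is large enough to train a model, and only some of them resemble the population on which the model will be used. If that population has no labels, the learner must decide what to pool by comparing inputs.

The standard theory bounds the target error by a weighted source error, weighted discrepancies, a joint-error term and an estimation term~\citep{bendavid10,zhao18}. Wen, Greiner and Schuurmans~\citep{wen19} turn such a bound into an algorithm, the Domain Aggregation Network (DARN). It treats the joint error of each source with the target as negligible, and chooses weights $\alpha$ that balance the discrepancies against the \emph{effective sample size} $m/\|\alpha\|_2^2$. Their bound concerns fixed weights and population discrepancies, whereas an algorithm must find the weights from the samples. This leaves open how much of the effective sample size can actually be obtained. The difficulty of estimating one discrepancy does not settle the question, because a learner may combine evidence across sources and need not estimate any discrepancy.

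We answer the question with three results.
First, we prove a lower bound for every hypothesis class and every learner. Unless the relevant sources form a strict majority, each source must supply order $\max\{\sqrt d,\,d/\log(kd)\}$ examples, where $d$ is the VC dimension. Aggregation therefore saves at most a logarithmic factor over selecting one source.
Second, we show that this bound is exact for the class of all functions on $d$ points, and that for another class even the logarithmic saving disappears.
Third, we give an algorithm that attains the full trade-off between discrepancy and effective sample size, up to a constant factor, once the sources have unlabelled data. The number of target examples it needs is independent of $d$ and of optimal order.

Section~\ref{sec:background} fixes the model and recalls what is possible when the relevant sources are known. Section~\ref{sec:main} states the results and the algorithm. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

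\section{Background on Multi-source Generalization}
\label{sec:background}

Let $\Hcal\subseteq\{0,1\}^{\Xcal}$ have VC dimension $1\le d<\infty$, with the usual measurability conditions. A \emph{domain} $P$ is a distribution on $\Xcal\times\{0,1\}$, and $\Lcal_P(h)=P(h(x)\ne y)$. For $A\subseteq\Xcal$ we write $P(A)$ for the marginal probability. Let $\Dcal$ be the family of sets $\{x:h(x)\ne h'(x)\}$ with $h,h'\in\Hcal$. For $c\ge1$ put
\[
\disc_c(P,Q)=\sup_{A\in\Dcal}\max\{P(A)-cQ(A),\ Q(A)-cP(A)\}.
\]
Then $\disc=\disc_1$ is the usual discrepancy~\citep{bendavid10,mansour09}. It is at most the total variation distance ($\TV$) between the marginals.

There are $k\ge2$ sources $S_1,\dots,S_k$ and a target $T$. Define
\[
\Delta_i=\disc(T,S_i),\qquad
\lambda_i=\inf_{h\in\Hcal}\big(\Lcal_T(h)+\Lcal_{S_i}(h)\big),\qquad
\lambda=\max_i\lambda_i .
\]
The joint error $\lambda_i$ plays the role of the per-source constant $\eta_{\Hcal,i}$ in~\citep{wen19}, which is a maximum over the sample points instead of an expectation.

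The learner receives $m$ labelled and $u$ unlabelled examples from each source, and $n$ unlabelled examples from the target, all independent. The setting of~\citep{wen19} is $u=0$ and $n=m$. For a confidence level $\delta\in(0,1)$ write
\[
\rho(N)=\frac{d\log(e+N/d)+\log(1/\delta)}{N}.
\]
The next statement is a standard consequence of the theory in~\citep{bendavid10}. Appendix~\ref{app:pool} proves the form that we use.

\begin{theorem}[Pooling]\label{thm:pool}
Let $G\subseteq[k]$ be nonempty and independent of the labelled samples, with $\disc_c(T,S_i)\le\theta$ for all $i\in G$. Let $\hhat\in\Hcal$ minimize the error on the pooled labelled samples of $G$. With probability at least $1-\delta$,
\[
\Lcal_T(\hhat)\le Cc^2\big(\theta+\lambda+\rho(|G|m)\big),
\]
where $C$ is an absolute constant.
\end{theorem}

Fix $\epsilon>0$ and call source $i$ \emph{relevant} if $\Delta_i\le\epsilon$. An \emph{$(s,\epsilon)$-instance} is one with $\lambda\le\epsilon$ and at least $s\ge1$ relevant sources. A learner is \emph{$K$-competitive} if, on every $(s,\epsilon)$-instance, its output satisfies $\Lcal_T(\hhat)\le K\epsilon$ with probability at least $0.9$. The learner may be randomized, may know $s$ and $\epsilon$, and may output a function outside $\Hcal$.

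By Theorem~\ref{thm:pool}, a learner that is told which sources are relevant is $O(1)$-competitive as soon as $sm\gtrsim d\log(1/\epsilon)/\epsilon$. At fixed accuracy it thus handles dimension $d\asymp sm$. Accordingly, we measure the effective sample size by the largest dimension that can be handled at fixed accuracy.

\section{Limits of Domain Aggregation}
\label{sec:main}

\subsection{Theory}

Our main theorem applies to every class. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
For every $K\ge1$ there are $c,C>0$ with the following property. Let $\Hcal$ be any class with $d\ge C$, let $\epsilon\le1/(4K)$, and let $s\le k/2$. If a $K$-competitive learner exists, then
\begin{enumerate}
\item[(a)] $m+u\ge \dfrac{c\,d}{\epsilon\log(kd)}$, provided that $\log(kd)\le c\sqrt d$;
\item[(b)] $m+u\ge c\sqrt d$, however large $k$ is;
\item[(c)] $n\ge c\min\{d,\log(k/s)\}/\epsilon$, provided that $k/s\ge C$;
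\item[(d)] $sm\ge cd/\epsilon$.
\end{enumerate}
Parts (a), (b) and (d) hold even if the learner is given the target marginal. Part (c) holds even if it is given all source distributions.
\end{theorem}

Part (d) is the classical PAC lower bound and is included for completeness. The next theorem shows that (a) and (b) cannot be improved for all classes at once, and that some classes are harder. Its proof is in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\Hcal$ consist of all functions on $d$ points. For all $\epsilon,\beta\in(0,1/2]$ there is $C=C(\epsilon,\beta)$ such that a $66$-competitive learner exists whenever $s\ge\beta k$, $u=0$, $n\ge C$ and
\[
m\ge C\max\Big\{\sqrt d,\ \frac{d}{\log(kd)},\ \frac dk\Big\}.
\]
\item[(b)] For all $D\ge1$ and $k\ge2$ there is a class with $d\le2D+1$ for which the following holds. If $s\le k/2$ and $\epsilon\le1/(4K)$, every $K$-competitive learner has $m+u>D$. If also $k\le2^{D-3}$, it has $m+u>D/(24K\epsilon)$. This holds even when the target marginal is known, $\lambda=0$, and $\lfloor k/2\rfloor$ sources are equal to the target.
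\end{enumerate}
\end{theorem}

We make four remarks.

(1)~Take $u=0$, $s=\lfloor k/2\rfloor$ and a fixed small $\epsilon$. Parts (a), (b) and (d) of Theorem~\ref{thm:lower} give $m\gtrsim\max\{\sqrt d,\,d/\log(kd),\,d/k\}$. Equivalently,
\begin{equation}\label{eq:ess}
d\ \lesssim\ m\cdot\min\{k,\ m,\ \log(km)\}.
\end{equation}
By Theorem~\ref{thm:sharp}, the right side is the order of the effective sample size for the most favourable class, and $m$ is its order for the least favourable one. A learner that knew the discrepancies would reach $km$.

(2)~The generalization bound of~\citep{wen19} is not contradicted. What fails is the possibility of finding weights that realize the trade-off. The hard instances have no label noise, and every source is compatible with the target. In Theorem~\ref{thm:sharp}(b), the constants $\eta_{\Hcal,i}$ as defined in~\citep{wen19} are almost surely zero.

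(3)~The lower bounds cover all learners. They apply equally to methods that learn features, match a mixture of the sources to the target, or split the sources into smaller pieces.

(4)~The condition $s\le k/2$ is exact. One additional relevant source restores the pooled rate, provided $m\gtrsim\log(k)/\epsilon$. The proof is in Appendix~\ref{app:algo}.

\begin{proposition}\label{prop:majority}
Let $s>k/2$ and $\epsilon\le1$. For an absolute constant $C$, a $97$-competitive learner with $u=n=0$ exists whenever $m\ge C\log(2k)/\epsilon$ and $km\ge Cd\log(2/\epsilon)/\epsilon$.
\end{proposition}

\subsection{Algorithm}

Theorem~\ref{thm:lower} requires many inputs from each source, but it does not require them to be labelled. It also asks very little of the target. The following algorithm exploits both facts. It uses the target sample only to choose one source as an \emph{anchor}, and then measures all discrepancies against the anchor.

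Let $\Shat_i$ and $\That$ be the empirical distributions of the unlabelled samples. For $\Acal\subseteq\Dcal$, let $\disc_c^{\Acal}$ be $\disc_c$ with the supremum restricted to $\Acal$. The algorithm takes a nonempty set $J\subseteq[k]$ of candidate anchors, by default $J=[k]$.

\begin{enumerate}
\item For each pair $i,j\in J$, find a set in $\Dcal$ attaining $\disc_{16}(\Shat_i,\Shat_j)$. Let $\Acal$ consist of these sets and $\emptyset$.
\item Choose the anchor $a\in J$ minimizing $\disc_4^{\Acal}(\That,\Shat_a)$.
\item For all $i\in[k]$ compute $g_i=\disc_{64}(\Shat_a,\Shat_i)$, and sort the values as $g_{(1)}\le\dots\le g_{(k)}$.
\item Choose $\widehat s\in[k]$ minimizing $g_{(\widehat s)}+\rho(\widehat sm)$. Output an empirical risk minimizer $\hhat$ for the pooled labelled samples of the first $\widehat s$ sources.
\end{enumerate}

\begin{theorem}\label{thm:algo}
Let $m,u,n\ge1$. For every class and all domains, with probability at least $1-\delta$,
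\[
\Lcal_T(\hhat)\le C\left[\min_{\alpha}\left\{\sum_i\alpha_i\Delta_i+\rho\Big(\frac{m}{\|\alpha\|_2^2}\Big)\right\}+\lambda+\xi\right],
\]
where $\alpha$ ranges over probability vectors, $C$ is an absolute constant, and
\[
\xi=\min_{j\in J}\Delta_j+\rho(u)+\frac{\log k}{u}+\frac{\log(2|J|/\delta)}{n}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:algo}. The minimum over $\alpha$ is the trade-off of~\citep{wen19}, in its fast-rate form. For $J=[k]$ it absorbs the first term of $\xi$, and the algorithm needs no knowledge of $s$, $\epsilon$ or $\lambda$. If $s$ is known, we can form $J$ from $\lceil3k/s\rceil$ independent uniform draws. It then contains a relevant source with probability at least $0.95$.

\subsection{Complexity}

Take $\delta=0.05$ and this random $J$. For $s\le k/2$, large $d$ and $\log(kd)\le c\sqrt d$, our results give the following orders for an $O(1)$-competitive learner. The three entries of the last column suffice jointly.

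\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l||c|c}\hline
Resource & Necessary for every class & Sufficient\\ \hline\hline
Relevant labels, $sm$ & $d/\epsilon$ & $d\log(1/\epsilon)/\epsilon$\\ \hline
Inputs per source, $m+u$ & $d/(\epsilon\log(kd))$ & $d\log(1/\epsilon)/\epsilon$\\ \hline
Target inputs, $n$ & $\log(k/s)/\epsilon$ \ (if $k/s\ge C$) & $\log(k/s)/\epsilon$\\ \hline
\end{tabular}
\end{center}

For the class of Theorem~\ref{thm:sharp}(b), the middle lower bound improves to $d/\epsilon$.

When $u=0$, half of each labelled sample can serve as the unlabelled one. The proof of Theorem~\ref{thm:algo} shows that training on the anchor alone is then $O(1)$-competitive for $m\gtrsim d\log(1/\epsilon)/\epsilon$. In this regime no aggregation rule reduces the required $m$ by more than a factor $O(\log(kd)\log(1/\epsilon))$.

The algorithm performs $O(|J|^2+k)$ maximizations over $\Dcal$ and one empirical risk minimization. This is $O(k)$ when $s\ge\sqrt k$. As with other discrepancy methods, the individual optimization problems may be hard.

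\section{Related Work}
\label{sec:related}

Bounds for weighted sources appear in~\citep{bendavid10,crammer08,konstantinov19,wen19,zhao18}. They either take the distances as given or estimate each one separately. Even et al.~\citep{even22} prove optimality of weighted collaboration when the distances are known, and suggest computing them from unlabelled data. Theorem~\ref{thm:lower} shows how much unlabelled data this takes. Comparisons between sources were used by Li et al.~\citep{li18}. In our algorithm they are what removes $d$ from the target sample size. Steps 1 and 2 are a multiplicative form of the minimum distance method of Yatracos; see~\citep{devroye01}.

With labelled target data the situation is different. Mansour et al.~\citep{mansour21} compete with the best weights at an additive cost $\widetilde O(\sqrt{k/m_0})$, given $m_0$ target labels. Blanchard et al.~\citep{blanchard24} and Chakraborty and Maity~\citep{chakraborty26} study adaptation to unknown distances in estimation problems where the target is observed. Robust learning from batches~\citep{jain20,konstantinov20} relies on a majority of good sources. Proposition~\ref{prop:majority} belongs to that line and uses the idea of list decoding~\citep{charikar17}.

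The closest impossibility results are of two kinds. Hanneke and Kpotufe~\citep{hanneke22} and Hanneke and Xu~\citep{hanneke26} show that multitask learners cannot adapt to unknown transfer exponents. Their tasks share an optimal classifier and their constructions rely on label noise. Ben-David and Urner~\citep{bendavid12} derive hardness of single-source adaptation from a distribution testing problem. We also reduce from testing, but we need to know how the difficulty decays with the number of sources. To our knowledge, neither \eqref{eq:ess} nor the target sample complexity was known.

Our tools come from property estimation. Estimating the distance from uniform of one distribution on $d$ points takes order $d/\log d$ samples~\citep{valiant11}, and moment matching for Poisson mixtures is the standard route to such bounds~\citep{raskhodnikova09,wu19}. Our interpolation nodes adapt \v{S}palek's dual polynomial~\citep{spalek08}. The threshold $\sqrt d$ parallels the approximate degree bounds of Bun, Kothari and Thaler~\citep{bun18}, who also exploit the decay of such dual polynomials. Theorem~\ref{thm:sharp}(a) uses the smoothed Good--Toulmin estimator of Orlitsky, Suresh and Wu~\citep{orlitsky16} and the atom splitting of Goldreich~\citep{goldreich16}. A logarithmic gain that eventually saturates also occurs in learning populations of binomial parameters~\citep{vinayak19}.

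\section{Conclusion and Future Work}
\label{sec:conclusion}

Without target labels or a relevant majority, the effective sample size that aggregation can guarantee grows at most logarithmically in the number of sources. Unlabelled data from the sources restore the pooled rate, and very few unlabelled target examples are then needed.

Several questions remain. Our results are minimax statements for binary classification, with large constants. The first two rows of the table have gaps of $\log(1/\epsilon)$, and Theorem~\ref{thm:sharp}(a) is sharp only for fixed $\epsilon$ and $\beta$. We do not know where halfspaces lie between the two classes of Theorem~\ref{thm:sharp}, or which combinatorial parameter decides this. We also leave open regression with the spectral discrepancy used in~\citep{wen19}.

\appendix

\section{Proof of Theorem~\ref{thm:pool}}
\label{app:pool}

\begin{lemma}\label{lem:rel}
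Let $Z_1,\dots,Z_N$ be independent, with average law $P$ and empirical law $\widehat P$. Let $\Acal$ be a family of sets with growth function $\Pi$, and put $\tau=3\log(2\Pi(2N)/\delta)/N$. With probability at least $1-\delta$, all $A\in\Acal$ satisfy
\[
P(A)\le2\widehat P(A)+\tau\qquad\text{and}\qquad\widehat P(A)\le2P(A)+\tau .
\]
\end{lemma}

\begin{proof}
Let $Z_j'$ be independent copies of $Z_j$. By Jensen's inequality,
\[
\EE\sup_A e^{N(P(A)-2\widehat P(A))/3}\le\EE\sup_A\prod_j e^{(\one_A(Z'_j)-2\cdot\one_A(Z_j))/3}.
\]
Swap each pair $Z_j,Z_j'$ independently with probability $1/2$, which preserves the joint law. For a fixed trace of $A$ on the $2N$ points, the mean of each factor over the swap is $1$, $e^{-1/3}$ or $(e^{1/3}+e^{-2/3})/2$. All three are at most $1$, so the right side is at most $\Pi(2N)$. Markov's inequality gives the first claim with probability $1-\delta/2$. The second follows in the same way.
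\end{proof}

By Sauer's lemma, $\tau=O(\rho(N))$ both for $\Dcal$ and for the error sets $\{(x,y):h(x)\ne y\}$.

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
Suppose $\disc_c(T,S_i)\le\theta$. For $h,h'\in\Hcal$,
\[
\Lcal_T(h)\le\Lcal_T(h')+T(h\ne h')\le\Lcal_T(h')+c\big(\Lcal_{S_i}(h)+\Lcal_{S_i}(h')\big)+\theta .
\]
Taking the infimum over $h'$, and then exchanging the two domains, gives
\begin{equation}\label{eq:transfer}
\Lcal_T(h)\le c\Lcal_{S_i}(h)+c\lambda_i+\theta,\qquad
\Lcal_{S_i}(h)\le c\Lcal_T(h)+c\lambda_i+\theta .
\end{equation}
Let $S_G$ be the average of the sources in $G$. Since $\inf_h\Lcal_T(h)\le\lambda$, the second inequality gives $\inf_h\Lcal_{S_G}(h)\le2c\lambda+\theta$. Lemma~\ref{lem:rel} gives $\Lcal_{S_G}(\hhat)\le4\inf_h\Lcal_{S_G}(h)+3\tau$. Now average the first inequality over $G$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

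\subsection{Near and far distributions}

Let $\pi$ be uniform on $[D]$. A distribution $q$ on $[D]$ is \emph{$\gamma$-near} if $\TV(q,\pi)\le\gamma$, and \emph{$\gamma$-far} if $\TV(q,\pi)\ge1-\gamma$. For a prior $\nu$ on distributions, write $\nu^{(v)}=\EE_{q\sim\nu}\,q^{\otimes v}$ for the law of $v$ samples.

\begin{lemma}\label{lem:close}
For every $\gamma\in(0,1/4]$ there is $c_\gamma>0$ such that the following holds for all integers $1\le L\le c_\gamma\sqrt D$. There are priors $\nu_0$ on $\gamma$-near and $\nu_1$ on $\gamma$-far distributions with
\[
\TV\big(\nu_0^{(v)},\nu_1^{(v)}\big)\le(D+6)e^{-L}\qquad\text{for all }v\le c_\gamma D/L .
\]
\end{lemma}

\begin{proof}
\emph{Matching moments.} Put $\kappa=\gamma/20$, $z_0=1/\kappa$, and $z_j=j^2/\kappa^2$ for $1\le j\le L$. Let $w_j=\prod_{l\ne j}(1-z_l)/(z_j-z_l)$. By Lagrange interpolation,
\begin{equation}\label{eq:lagrange}
\sum_{j=0}^Lw_jz_j^r=1\qquad(0\le r\le L).
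\end{equation}
Let $j\ge1$. The factor of $w_j$ with $l=0$ has absolute value at most $\kappa/(j^2-\kappa)\le2\kappa/j^2$. The product of the other factors has absolute value at most
\[
\prod_{\substack{1\le l\le L\\ l\ne j}}\frac{l^2}{|l^2-j^2|}
=\frac{2(L!)^2}{(L-j)!\,(L+j)!}
=2\prod_{l=1}^j\Big(1-\frac{j}{L+l}\Big)\le2e^{-j^2/(2L)} .
\]
Hence
\begin{equation}\label{eq:decay}
\sum_{j\ge1}|w_j|\,e^{j^2/(2L)}\le4\kappa\sum_{j\ge1}j^{-2}\le7\kappa .
\end{equation}
Write $w_j^\pm$ for the positive and negative parts. By \eqref{eq:lagrange} with $r=0$, we have $w_0\ge1-7\kappa$ and
\[
Z:=\sum_jw_j^+=1+\sum_jw_j^-\in[1,1+7\kappa].
\]
Define random variables $U$ and $V$ by
\[
\Pr(U=1)=\frac1Z,\qquad\Pr(U=z_j)=\frac{w_j^-}{Zz_j},\qquad\Pr(V=z_j)=\frac{w_j^+}{Zz_j},
\]
with the remaining mass at $0$. Then $\EE U=\EE V=1$, and \eqref{eq:lagrange} gives $\EE U^r=\EE V^r$ for all integers $0\le r\le L+1$. Moreover,
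\[
\Pr(U=1)\ge1-7\kappa,\qquad\Pr(V\ne0)\le\kappa,\qquad\Pr(V=z_0)\ge\kappa/3 .
\]

\emph{The priors.} Let $U_x$ and $V_x$, for $x\in[D]$, be independent copies. Define the events
\begin{align*}
E_0&=\Big\{\#\{x:U_x=1\}\ge(1-8\kappa)D,\ \ \textstyle\sum_xU_x\le(1+\kappa)D\Big\},\\
E_1&=\Big\{\#\{x:V_x\ne0\}\le2\kappa D,\ \ \#\{x:V_x=z_0\}\ge\kappa D/4\Big\}.
\end{align*}
Let $\nu_0$ be the law of the normalized vector $(U_x)$ given $E_0$, and $\nu_1$ that of the normalized vector $(V_x)$ given $E_1$. On $E_0$ the normalized vector $q$ satisfies
\[
\sum_x\min\{q_x,1/D\}\ge\frac{1-8\kappa}{1+\kappa}\ge1-\gamma,
\]
so it is $\gamma$-near. On $E_1$ its support has $\pi$-mass at most $2\kappa$, so it is $\gamma$-far. In both cases the normalizing sum is at least $D/4$.

By Hoeffding's inequality, each of the three counting conditions fails with probability at most $e^{-\kappa^2D/72}$. To bound the sum in $E_0$, put $\theta=\kappa^3/(8L)$. Then $\theta z_j=(\kappa/4)\,j^2/(2L)$ for $j\ge1$, so convexity gives $e^{\theta z_j}-1\le(\kappa/4)e^{j^2/(2L)}$. Since $w_0^-=0$, inequality \eqref{eq:decay} yields
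\[
\EE\big[U(e^{\theta U}-1)\big]\le2\theta+7\kappa^2/4\le\kappa/2 .
\]
Therefore $\EE e^{\theta U}\le1+\theta\,\EE[Ue^{\theta U}]\le e^{\theta(1+\kappa/2)}$, and
\[
\Pr\Big(\sum_xU_x>(1+\kappa)D\Big)\le e^{-\kappa^4D/(16L)} .
\]

\emph{Indistinguishability.} Put $\mu=\kappa^2/(2e^2L)$, so that $\mu U$ and $\mu V$ are at most $\Lambda=L/(2e^2)$. For $W\in\{U,V\}$,
\[
\Pr\big(\Poi(\mu W)=a\big)=\sum_{b\ge0}\frac{(-1)^b\,\EE(\mu W)^{a+b}}{a!\,b!}.
\]
The terms with $a+b\le L$ are the same for $U$ and $V$. The two Poisson mixtures are thus at total variation distance at most
\[
\sum_{r>L}\frac{(2\Lambda)^r}{r!}\le\sum_{r>L}e^{-r}\le e^{-L}.
\]
The two vectors of $D$ independent counts are at distance at most $De^{-L}$.

List each $x$ as many times as its count, in uniformly random order. Given $(W_x)$, this produces an iid sample from the normalized vector, with Poisson length of mean $\mu\sum_xW_x$. On $E_0$, or respectively $E_1$, the length is at least $\mu D/8$ except with probability $e^{-\mu D/32}$. Keep the first $v\le\mu D/8$ entries. This shows that $\TV(\nu_0^{(v)},\nu_1^{(v)})$ is at most $De^{-L}$ plus six failure probabilities. Each of them is at most $e^{-c'D/L}$ for some $c'=c'(\gamma)>0$, and this is at most $e^{-L}$ when $L^2\le c'D$.
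\end{proof}

With arbitrarily many sources, any positive distance can be detected. Part (b) of the theorem therefore needs exact equality.

\begin{lemma}\label{lem:exact}
For every $\gamma\in(0,1/4]$ there is $c>0$ such that, for all large $D$ and all $1\le v\le c\sqrt D$, some priors $\nu_0$ on $\gamma$-near and $\nu_1$ on $\gamma$-far distributions satisfy $\nu_0^{(v)}=\nu_1^{(v)}$.
\end{lemma}

\begin{proof}
Suppose not. Then the convex hulls of $\{q^{\otimes v}:q\text{ is }\gamma\text{-near}\}$ and $\{q^{\otimes v}:q\text{ is }\gamma\text{-far}\}$ are disjoint and compact. By separation, there is a symmetric $\phi:[D]^v\to\mathbb R$ such that
\[
F(q)=\sum_{x_1,\dots,x_v}\phi(x_1,\dots,x_v)\,q_{x_1}\cdots q_{x_v}
\]
is positive on $\gamma$-near distributions and negative on $\gamma$-far ones. Scale $\phi$ so that the maximum of $|F|$ over all distributions is $1$, attained at $q^*$. With $e_x$ the coordinate vectors, the polarization identity reads
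\[
\phi(x_1,\dots,x_v)=\frac1{v!}\sum_{I\subseteq[v]}(-1)^{v-|I|}F\Big(\sum_{l\in I}e_{x_l}\Big).
\]
By homogeneity, $|\phi|\le2^vv^v/v!\le(2e)^v$.

Take the priors $\nu_0,\nu_1$ of Lemma~\ref{lem:close} for $\gamma/2$ and $L=\lfloor c_{\gamma/2}\sqrt D\rfloor$. That lemma covers all $v\le\sqrt D$. For $b\in\{0,1\}$ let
\[
F_b(t)=\EE_{q\sim\nu_b}F\big((1-t)q+tq^*\big),
\]
a polynomial in $t$ of degree at most $v$. A sample from $(1-t)q+tq^*$ is obtained from a sample from $q$ by redrawing each entry from $q^*$ with probability $t$. This operation does not increase total variation. So, for $t\in[0,1]$,
\[
|F_0(t)-F_1(t)|\le B:=2(2e)^v(D+6)e^{-L}.
\]
For $t\le\gamma/2$, mixing moves $q$ by at most $\gamma/2$, and hence $F_0(t)>0>F_1(t)$. Thus $|F_0|\le B$ on $[0,\gamma/2]$. Chebyshev's bound on the growth of polynomials gives $1=|F_0(1)|\le(8/\gamma)^vB$. This is false for $v\le c\sqrt D$ with $c$ small and $D$ large.
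\end{proof}

\subsection{The hard instances}

Let $x_0,x_1,\dots,x_D$ be shattered by $\Hcal$, with $D=d-1$. Identify $x_1,\dots,x_D$ with $[D]$ and call these points \emph{rare}. Put $p=4K\epsilon\le1$ and $\gamma=1/(4K)$, so that $\epsilon=\gamma p$.

For a distribution $q$ on $[D]$ and $y\in\{0,1\}$, let $[q,y]$ be the domain that yields $(x_0,0)$ with probability $1-p$, and otherwise yields $(x,y)$ with $x\sim q$. The \emph{idle} source always yields $(x_0,0)$. It has joint error zero with every target below.

Let $\mathrm{err}$ be the target error of the output, conditional on the test point being rare. A $K$-competitive learner has $\mathrm{err}\le1/4$ with probability at least $0.9$. Hence on every $(s,\epsilon)$-instance
\begin{equation}\label{eq:third}
\EE\,\mathrm{err}<1/3 .
\end{equation}
In each part we contradict \eqref{eq:third} on average over a random $(s,\epsilon)$-instance.

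\paragraph{Parts (a) and (b).}
Form two groups of $\lfloor k/2\rfloor$ sources, numbered $0$ and $1$. A leftover source is idle. In \emph{world} $y\in\{0,1\}$:
\begin{itemize}
\item the target is $[\pi,y]$;
\item each source in group $y$ is $[q_i,y]$ with $q_i\sim\nu_0$;
\item each source in group $1-y$ is $[q_i,1-y]$ with $q_i\sim\nu_1$.
\end{itemize}
The $q_i$ are independent. Sources in group $y$ have $\Delta_i\le\gamma p=\epsilon$ and $\lambda_i=0$. For a source in the other group there is $B\subseteq[D]$ with $\pi(B)+q_i([D]\setminus B)\le\gamma$. A hypothesis equal to $1-y$ on $B$, to $y$ on $[D]\setminus B$ and to $0$ at $x_0$ shows that $\lambda_i\le\epsilon$. Every realization is therefore an $(s,\epsilon)$-instance.

We may label all $m+u$ examples of each source. The target marginal is the same in both worlds, and so is the label that each source gives to rare points. For any output, the values of $\mathrm{err}$ in the two worlds sum to $1$. If the two laws of the data are within total variation $1/4$, then $\EE\,\mathrm{err}\ge3/8$ in one world, contradicting \eqref{eq:third}.

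For (b), use the priors of Lemma~\ref{lem:exact}. If $m+u\le c\sqrt D$, the two laws are identical.

For (a), use the priors of Lemma~\ref{lem:close} with $L=\lceil\log(8k(D+6))\rceil$ and $v=\lfloor c_\gamma D/L\rfloor$. The assumption $\log(kd)\le c\sqrt d$, with $c$ small, ensures $L\le c_\gamma\sqrt D$ and $v\ge2L$. Suppose $(m+u)p\le v/6$. The number of rare examples in a source is binomial and independent of $q_i$. By Chernoff's bound it exceeds $v$ with probability at most $2^{-v}$. The two laws of the data are thus within
\[
k\big((D+6)e^{-L}+2^{-v}\big)\le1/4 .
\]
So a $K$-competitive learner has $m+u>v/(6p)$, which is (a).

\paragraph{Part (c).}
Let $a=\lceil2/\gamma\rceil$ and $B=\lfloor D/a\rfloor$, and regard $[B]\times[a]$ as a subset of $[D]$. Let $M$ be the largest even integer not exceeding $\min\{k/s,\,e^{\gamma^2B/8}\}$, and let $v=\lfloor\log M/(2\log a)\rfloor$. By the choice of $C$, the number $M$ is as large as we wish and $v\ge1$.

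Draw $M$ independent uniform functions $[B]\to[a]$. Let $q_j$ be uniform on the graph of the $j$th function, and let $y_j=j\bmod2$. By Hoeffding's inequality, some two graphs share more than $\gamma B$ points with probability at most $M^2e^{-\gamma^2B/2}\le M^{-2}$.

Let $Q_y$ be the average of $q_j^{\otimes v}$ over the $j$ with $y_j=y$, and let $\bar Q=\EE\,q_1^{\otimes v}$. For each sequence $z$ we have $q_j^{\otimes v}(z)\in\{0,B^{-v}\}$, and $\bar Q(z)\ge(aB)^{-v}$ whenever $\bar Q(z)>0$. So $q_j^{\otimes v}(z)\le a^v\bar Q(z)$, and the variance of $q_j^{\otimes v}(z)$ is at most $a^v\bar Q(z)^2$. Summing standard deviations over $z$ gives
\[
\EE\,\TV(Q_0,Q_1)\le\sqrt{2a^v/M}\le\sqrt2\,M^{-1/4}.
\]
We can therefore fix functions whose graphs pairwise share at most $\gamma B$ points and for which $\TV(Q_0,Q_1)\le0.1$.

Let the sources be the domains $[q_j,y_j]$, each repeated at least $s$ times. Let the target be $[q_j,y_j]$ for a uniform $j$. At least $s$ sources equal the target. For the source $[q_l,y_l]$, take a hypothesis equal to $y_l$ on its graph, to $y_j$ on the other rare points and to $0$ at $x_0$. Its joint error is at most $\gamma p=\epsilon$.

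The sources carry no information about $j$. Suppose $np\le v/10$. With probability at least $0.9$ the target sample has at most $v-1$ rare points. In that case, classifying a fresh rare point means guessing $y_j$ from at most $v$ draws of $q_j$, which fails with probability at least $0.45$. So $\EE\,\mathrm{err}\ge0.405$, contradicting \eqref{eq:third}. Hence $n>v/(10p)$, which is (c).

\paragraph{Part (d).}
Give the target the marginal of $[\pi,0]$, with label $0$ at $x_0$ and a uniformly random labelling of $[D]$. Let $s$ sources equal the target and let the others be idle. If $smp\le D/10$, a fresh rare point has appeared with its label with probability at most $0.1$. Then $\EE\,\mathrm{err}\ge0.45$, contradicting \eqref{eq:third}. \qed

\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

\subsection{Part (a)}

Write $o(P,Q)=\sum_z\min\{P(z),Q(z)\}=1-\TV(P,Q)$ for the overlap of two distributions. We first estimate it with small bias and possibly very large variance. Averaging over sources will then reduce the variance.

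\begin{lemma}\label{lem:overlap}
For every $\zeta\in(0,1/2]$ there is $A>0$ with the following property. Let $Q$ be a known distribution on $2d$ points, let $N\ge2d/\zeta$, and let $\mu\in(0,1]$. From a sample of size $\Poi(\mu N)$ from any $P$, one can compute $\widehat o$ with
\[
|\EE\,\widehat o-o(P,Q)|\le2\zeta,\qquad\mathrm{Var}(\widehat o)\le e^{A/\mu}/N .
\]
\end{lemma}

\begin{proof}
We start with the smoothing of~\citep{orlitsky16}. Let $R\sim\Poi(\omega)$ and $g(x)=\sum_{j\ge0}\Pr(R\ge j)(-x)^j/j!$. Then $g(0)=1$ and
\[
g'(x)+g(x)=e^{-\omega}\sum_{j\ge0}\frac{(-\omega x)^j}{(j!)^2}=e^{-\omega}J_0(2\sqrt{\omega x}).
\]
The Bessel function satisfies $|J_0|\le1$ on the real line. Solving the differential equation gives $|g(x)-e^{-x}|\le e^{-\omega}$ for $x\ge0$.

For an integer $l\ge1$ put $t=l/\mu-1\ge0$ and $\psi_l(j)=(-t)^j\Pr(R\ge j)$. For all $w\ge0$,
\[
\EE\,\psi_l(\Poi(\mu w))=e^{-\mu w}g(t\mu w),
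\]
which is within $e^{-\omega}$ of $e^{-lw}$. Also $|\psi_l|\le\EE(1+t)^R\le e^{\omega l/\mu}$. Put $\psi_0=1$.

By the Weierstrass theorem in the variable $e^{-w}$, some finite sum $\sum_{l\ge0}a_le^{-lw}$ is within $\zeta/2$ of $\min\{1,w\}$ on $[0,\infty)$. Choose $\omega$ with $e^{-\omega}\sum_l|a_l|\le\zeta/2$, and let $\psi=\sum_la_l\psi_l$. Then
\[
|\EE\,\psi(\Poi(\mu w))-\min\{1,w\}|\le\zeta,\qquad\psi^2\le e^{A/\mu},
\]
where $A$ depends only on $\zeta$.

Split each point $z$ into $n_z=\lfloor NQ(z)\rfloor$ cells. Send each observation at $z$ to a uniform cell of $z$, and discard it if $n_z=0$. There are at most $N$ cells. Their counts are independent, and a cell of $z$ has a Poisson count of mean $\mu w$ with $w=NP(z)/n_z$. The quantity
\[
\frac1N\sum_{\text{cells}}\min\{1,w\}=\sum_z\min\{n_z/N,\,P(z)\}
\]
is within $2d/N\le\zeta$ of $o(P,Q)$. Take $\widehat o=N^{-1}\sum_{\text{cells}}\psi(\text{count})$.
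\end{proof}

We now prove part (a). We may assume $\epsilon\le1/66$. Constants below depend only on $\epsilon$ and $\beta$, and $C$ is chosen last. We will use six events, each failing with probability at most $0.01$.

For this class, $\disc$ equals the total variation distance between marginals. Relabelling a domain $P$ by $h$ moves it by at most $\Lcal_P(h)$ in total variation. Hence every relevant source satisfies $\TV(S_i,T)\le\Delta_i+\lambda_i\le2\epsilon$ as a joint distribution.

\emph{Reducing $k$.} If $k>k'=\lceil C_0e^{\sqrt d}\rceil$, keep only $k'$ random sources. For $C_0$ large, a fraction at least $\beta/2$ of them is relevant with probability $0.99$. The condition on $m$ is preserved, since $d/\log(k'd)$ and $d/k'$ are at most $\sqrt d$. After halving $\beta$, we may thus assume $k\le k'$.

\emph{Candidates.} Split each source sample into two parts of size $m'=\lfloor m/2\rfloor$. Let $t=\lceil C_1d/m'\rceil$ with $C_1=(100/\epsilon)^2$. For $C$ large, the condition on $m$ gives
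\[
t\le s\qquad\text{and}\qquad t\le1+\frac{\log(kd)}{2\log(e/\beta)} .
\]
A uniform $t$-subset of the sources is then entirely relevant with probability at least
\[
\binom st\Big/\binom kt\ge(\beta/e)^t\ge\frac{\beta}{e\sqrt{kd}} .
\]
Draw $M=\lceil5e\sqrt{kd}/\beta\rceil$ such subsets independently. Each gives a \emph{candidate}, namely the empirical joint distribution of the first parts of its sources.

With probability $0.99$ some subset is entirely relevant. Let $Q^*$ be the candidate of the first such subset. Its expected distance from the average of its sources is at most $\sqrt{d/(tm')}\le\epsilon/100$. So $\TV(Q^*,T)\le3\epsilon$ with probability $0.99$.

\emph{Scores.} Put
\[
r=\Big\lceil\frac{\log(4/\beta)}{\epsilon}\Big\rceil,\qquad
b=\frac\beta4(1-5\epsilon)^r,\qquad
F(Q)=\frac1k\sum_{i=1}^ko(S_i,Q)^r .
\]
Then $F(Q^*)\ge4b$. We estimate $F$ from the second parts, which are independent of the candidates. Apply Lemma~\ref{lem:overlap} with
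\[
\zeta=\frac{b}{r2^{r+1}},\qquad N=C_2d,\qquad\mu=\min\Big\{1,\frac{2rA}{\log(kd)}\Big\},
\]
where $C_2\ge2/\zeta$. From each source take $r$ independent blocks of size $\Poi(\mu N)$, pretending for now that enough examples are available. Multiply the $r$ estimates of $o(S_i,Q)$, and average the products over $i$ to obtain $\widehat F(Q)$. The same blocks serve all candidates.

Let $\bar o$ and $\sigma^2$ be the mean and variance of one estimate, so that $|\bar o|\le2$. The product has bias at most $r2^r\zeta=b/2$. Its variance is
\[
(\bar o^2+\sigma^2)^r-\bar o^{2r}\le r\sigma^2(4+\sigma^2)^{r-1}\le\frac{r5^re^{rA/\mu}}{N}\le\frac{r5^re^{rA}\sqrt{kd}}{N}.
\]
The sources are independent. By Chebyshev's inequality, some candidate has $|\widehat F(Q)-F(Q)|>b$ with probability at most
\[
M\cdot\frac4{b^2}\cdot\frac{r5^re^{rA}\sqrt{kd}}{C_2\,kd}.
\]
Since $M=O(\sqrt{kd})$, this is at most $0.01$ for $C_2$ large.

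The blocks of one source use a Poisson number of examples, with mean $r\mu N=O(d/\log(kd))$. For $C$ large this mean is at most $m'/6$. Some source then runs out of examples with probability at most $k2^{-m'}$. This is at most $0.01$, because $k\le k'$ and $m\ge C\sqrt d$.

\emph{Selection.} Accept the candidates with $\widehat F(Q)\ge3b$. In particular, $Q^*$ is accepted. An accepted $Q$ has $F(Q)\ge2b$, so at least $bk$ sources satisfy $o(S_i,Q)^r\ge b$. Since $b^{1/r}\ge e^{-\epsilon}(1-5\epsilon)\ge1-6\epsilon$, these sources are within $6\epsilon$ of $Q$.

Take a maximal set of accepted candidates with pairwise distances above $12\epsilon$. Their sets of nearby sources are disjoint, so there are at most $1/b$ of them. By maximality, one is within $12\epsilon$ of $Q^*$, and hence within $15\epsilon$ of $T$.

Given $\ell$ distributions and $n$ samples, the minimum distance estimate selects, with probability $0.99$, one whose distance to the sampled law is at most three times the smallest distance plus $O(\sqrt{\log(2\ell)/n})$~\citep[Ch.~6]{devroye01}. Apply it to the marginals of our at most $1/b$ candidates and the target sample. For $n\ge C$, the selected $Q$ has a marginal within $46\epsilon$ of the target's. Output a minimizer $\hhat$ of $\Lcal_Q$.

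Some source $i$ has $\TV(S_i,Q)\le6\epsilon$. For it, $\Delta_i\le52\epsilon$ and $\Lcal_{S_i}(\hhat)\le\lambda_i+12\epsilon\le13\epsilon$. By \eqref{eq:transfer} with $c=1$, we get $\Lcal_T(\hhat)\le66\epsilon$. \qed

\subsection{Part (b)}

Let $\mathbb F$ be a finite field with more than $10k$ elements, and let $\mathbb G=\mathbb F^{\mathbb N}$ carry the uniform product measure. The rare points are now $\mathbb F^D\times\mathbb G$, with uniform distribution $\pi$. There is one more point $x_0$, at which all hypotheses are $0$. For $w\in\mathbb G^D$ let
\[
\Gamma_w=\Big\{\Big(a,\sum_la_lw_l\Big):a\in\mathbb F^D\Big\}.
\]
On the rare points, let $\Hcal$ consist of the indicators of $\emptyset$, of the sets $\Gamma_w$, and of their complements.

Each $\Gamma_w$ is a $D$-dimensional subspace. Among any $D+1$ of its points, one is a linear combination of the others, and so lies in every $\Gamma_{w'}$ that contains the others. Thus the family $\{\emptyset\}\cup\{\Gamma_w\}$ has VC dimension at most $D$. A union of two families of VC dimension at most $D$ has VC dimension at most $2D+1$, by Sauer's lemma.

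Use the two worlds of Appendix~\ref{app:lower}, with $p=4K\epsilon$. Let $\nu_0$ be the point mass at $\pi$. Let $\nu_1$ be the law of the uniform distribution on $\Gamma_w$, for uniform $w$. In world $y$, the sources in group $y$ equal the target. Since $\pi(\Gamma_w)=0$, the hypothesis equal to $1-y$ on $\Gamma_w$ and to $y$ on the other rare points shows that the remaining sources also have $\lambda_i=0$.

Consider $D$ rare points from one source. Under both priors their first coordinates are independent and uniform. Given linearly independent first coordinates, the second coordinates are also independent and uniform under both priors. Therefore
\[
\TV\big(\nu_0^{(D)},\nu_1^{(D)}\big)\le\sum_{l=0}^{D-1}|\mathbb F|^{l-D}\le\frac1{10k}.
\]
If $m+u\le D$, the two laws of the data are within $1/10$. If $(m+u)p\le D/6$ and $k\le2^{D-3}$, they are within $1/10+k2^{-D}<1/4$. Either case contradicts \eqref{eq:third}. \qed

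\section{Proofs of Theorem~\ref{thm:algo} and Proposition~\ref{prop:majority}}
\label{app:algo}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
Here $\lesssim$ hides absolute constants. Composing the defining inequalities gives, for $b,c\ge1$,
\begin{equation}\label{eq:triangle}
\disc_{bc}(P,R)\le c\,\disc_b(P,Q)+b\,\disc_c(Q,R).
\end{equation}
The same holds for the restriction to $\Acal$.

The family $\Acal$ has at most $|J|^2+1$ members and is independent of the target sample. By Lemma~\ref{lem:rel}, with probability at least $1-\delta/2$,
\[
\disc_2(S_i,\Shat_i)\lesssim\xi\quad\text{for all }i,\qquad\disc_2^{\Acal}(T,\That)\lesssim\xi .
\]
Assume this event, and let $j\in J$ minimize $\Delta_j$.

Applying \eqref{eq:triangle} along $\That,T,S_j,\Shat_j$ gives $\disc_4^{\Acal}(\That,\Shat_j)\lesssim\xi$. By its definition, the anchor $a$ satisfies the same bound. Since $\Acal$ contains a maximizing set for the pair $(a,j)$,
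\[
\disc_{16}(\Shat_a,\Shat_j)=\disc_{16}^{\Acal}(\Shat_a,\Shat_j)\lesssim\xi .
\]
This step passes from finitely many sets to all of $\Dcal$. The chain $\Shat_a,\Shat_j,S_j,T$ now gives $\disc_{32}(\Shat_a,T)\lesssim\xi$. In particular $\disc_{64}(S_a,T)\lesssim\xi$, so Theorem~\ref{thm:pool} applies to the anchor alone.

For every $i$, the chains $\Shat_a,T,S_i,\Shat_i$ and $T,\Shat_a,\Shat_i,S_i$ give
\[
g_i\lesssim\Delta_i+\xi\qquad\text{and}\qquad\disc_{4096}(T,S_i)\lesssim g_i+\xi .
\]
The selected sources do not depend on the labelled samples. By Theorem~\ref{thm:pool} and the choice of $\widehat s$, except with a further probability $\delta/2$,
\[
\Lcal_T(\hhat)\lesssim g_{(\widehat s)}+\rho(\widehat sm)+\lambda+\xi
\lesssim\max_{i\in G}\Delta_i+\rho(|G|m)+\lambda+\xi
\]
for every nonempty $G\subseteq[k]$.

Given $\alpha$, take $G=\{i:\Delta_i\le2\sum_l\alpha_l\Delta_l\}$. Markov's inequality gives $\sum_{i\in G}\alpha_i\ge1/2$. The Cauchy--Schwarz inequality then gives $|G|\ge1/(4\|\alpha\|_2^2)$. Finally, $\rho$ is decreasing and $\rho(N/4)\le4\rho(N)$.
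\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:majority}]
Split each sample into halves. Say that $h$ \emph{fits} a source if its error on the first half is at most $9\epsilon$. While some $h\in\Hcal$ fits at least $k/4$ unmarked sources, add it to a list and mark those sources. The list has at most four members. Output a member whose second-half error is at most $47\epsilon$ on more than $k/2$ sources.

By \eqref{eq:transfer}, $|\Lcal_{S_i}(h)-\Lcal_T(h)|\le2\epsilon$ for every relevant $i$ and every $h\in\Hcal$. Fix $h^*$ with $\Lcal_T(h^*)\le2\epsilon$. For $C$ large, with probability at least $0.9$, Lemma~\ref{lem:rel} holds with $\tau\le\epsilon$ in all of the following cases:
\begin{itemize}
\item for $h^*$ on the first half of each source;
\item for all of $\Hcal$ on the pooled first halves of each set of at least $k/16$ sources (the union bound over these sets adds $O(1/m)$ to $\tau$);
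\item for each member of the list on the second half of each source.
\end{itemize}
Then $h^*$ fits every relevant source, so fewer than $k/4$ relevant sources stay unmarked. Some member therefore fits at least $k/16$ relevant sources. Its average true error on them is at most $19\epsilon$, so its target error is at most $21\epsilon$. On every relevant source, its true error is at most $23\epsilon$ and its second-half error is at most $47\epsilon$. Thus the algorithm has a valid output.

Any valid output passes the second-half test on at least one relevant source, since both sets of sources are strict majorities. Its true error on that source is at most $95\epsilon$, and so its target error is at most $97\epsilon$.
\end{proof}

\end{document}
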